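# A SHORT PROOF OF COALESCENCE FOR THE HARD CORE BOUNDING CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber showed that his bounding chain for the Dyer–Greenhill chain, with swap probability $1/4$, detects complete coupling in $O(n\ln n)$ steps on graphs with $n$ nodes, fixed maximum degree $\Delta$ and fixed fugacity $\lambda<2/(\Delta-2)$. We give a short proof for the same chain, with the rate that his calculation yields. The seven cases of the bounding chain reduce to one rule: update the smallest and largest sets, then take the intersection and the union. The undetermined nodes are therefore the disagreements between two sets, and it suffices to follow a single disagreement for one step. We also obtain his bounds for proper colorings and the antiferromagnetic Potts model, started from lists of at most $\Delta+1$ colors, from one common inequality.

## 1. Introduction

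A Markov chain stopped at a fixed time usually gives only an approximate sample from its stationary distribution. Coupling from the past, due to Propp and Wilson [13], gives an exact sample, provided that one can recognize when the trajectories from all starting states have merged. Bounding chains, introduced by Huber [8] and by Häggström and Nelander [7], do this by maintaining a simple set that contains every trajectory.

Analyzing such a sampler normally involves two tasks. One must design an update for the enclosing set and check that no trajectory escapes. One must then show that the set shrinks, whatever the arrangement of determined and undetermined nodes. Huber [9] does both by cases for the hard core gas model, and the outcome is his Theorem 1.

That theorem is our main subject. We show that neither task needs an analysis of partly determined neighborhoods. Once the Markov chain is suitably extended from independent sets to all sets of nodes, each output coordinate is an increasing or a decreasing function of the input. For any such chain, the path coupling estimate for two sets differing at one node is already an estimate for the bounding chain.

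Section 2 proves this principle and Section 3 applies it; together they are self-contained. Section 4 treats Theorems 2 and 3 of [9], on colorings and the Potts model. The idea there remains Huber's, and the gain is only that one estimate replaces four. We do not treat his result on sink free orientations.

## 2. Bounding chains

Let $V$ be a set of size $n$, and write $\oplus$ for symmetric difference. Let $\phi$ be a random map from $2^V$ to itself, let $\phi_0,\phi_1,\ldots$ be independent copies, and put $\Phi_t=\phi_{t-1}\circ\cdots\circ\phi_0$.

**DEFINITION 1.** A map $\phi$ has *monotone coordinates* if, for each $u\in V$, the indicator of $u\in\phi(A)$ is either nondecreasing or nonincreasing in $A$. The direction may depend on both $u$ and $\phi$.

Start from $L_0=\varnothing$ and $H_0=V$, and set

$$L_{t+1}=\phi_t(L_t)\cap\phi_t(H_t),\qquad H_{t+1}=\phi_t(L_t)\cup\phi_t(H_t). \tag{1}$$

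Let $W_t=|H_t\setminus L_t|$, and let $\tau$ be the first time that $W_t=0$.

**LEMMA 1.** *Suppose that $\phi$ always has monotone coordinates. Then $L_t\subseteq\Phi_t(A)\subseteq H_t$ for all $A$ and $t$, so $\Phi_t$ is constant for $t\ge\tau$. If moreover*

$$E\,|\phi(A)\oplus\phi(A\cup\{w\})|\le\beta\qquad\text{for all }A\subseteq V,\ w\notin A, \tag{2}$$

*then $E[W_{t+1}\mid L_t,H_t]\le\beta W_t$ and $P(\tau>t)\le n\beta^t$.*

PROOF. If $L\subseteq A\subseteq H$, then each coordinate of $\phi(A)$ lies between the corresponding coordinates of $\phi(L)$ and $\phi(H)$, in one order or the other. Hence $\phi(L)\cap\phi(H)\subseteq\phi(A)\subseteq\phi(L)\cup\phi(H)$, and the first claim follows by induction.

By (1),

$$W_{t+1}=|\phi_t(L_t)\oplus\phi_t(H_t)|.$$

Pass from $L_t$ to $H_t$ by adding $W_t$ elements one at a time. The triangle inequality and (2) give $E[W_{t+1}\mid L_t,H_t]\le\beta W_t$. Therefore $P(\tau>t)\le E[W_t]\le n\beta^t$. □

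When all coordinates increase, (1) is the monotone method of [13]. When they all decrease, it is the crossover device of Kendall [11] and of Häggström and Nelander [6], who apply it at the site being updated. In general (1) computes the smallest interval containing the image of the current interval. This is the Form 2 construction of [9] applied to all subsets, and it is called an envelope in [3]. Adding one element at a time is the path coupling argument of Bubley and Dyer [2]. For Ising spin glasses, Péron and Budzynski [12] have also adapted Dobrushin and path coupling estimates to bounding chains. What we add is that the swap move below, which changes two sites in opposite directions, fits the single rule (1).

## 3. The hard core gas model

Take a graph on $V$ with maximum degree $\Delta\ge1$, and let $N_v$ be the set of neighbors of $v$. The hard core distribution with fugacity $\lambda>0$ gives each independent set $A$ probability proportional to $\lambda^{|A|}$. Put $\alpha=\lambda/(1+\lambda)$.

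The chain of Dyer and Greenhill [5] picks a uniform node $v$ and deletes it with probability $1-\alpha$. Otherwise it tries to insert $v$. The insertion succeeds if no neighbor is occupied. If exactly one neighbor is occupied, $v$ replaces that neighbor with probability $p_{\rm swap}$. An insertion is $\lambda$ times as likely as its reverse, and a swap is as likely as its reverse, so the hard core distribution is stationary. As in [9], we take $p_{\rm swap}=1/4$.

Dyer and Greenhill proved rapid mixing for $\lambda<2/(\Delta-2)$. Huber proved the corresponding result for a bounding chain.

**THEOREM 1** (Huber). *Suppose that $\lambda(\Delta-2)<2$, so that*

$$\beta=1-\frac1n\left(1-\frac{\Delta\lambda}{2(1+\lambda)}\right)<1. \tag{3}$$

*The time $\tau$ at which the bounding chain for the Dyer–Greenhill chain with $p_{\rm swap}=1/4$ detects complete coupling satisfies $P(\tau>t)\le n\beta^t$. In particular, for every integer $\theta\ge0$, detection occurs within $\lceil\log_{1/\beta}n\rceil+\theta$ steps with probability at least $1-\beta^\theta$.*

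This corrects the printed statement in [9], which has $\log_\beta n$ and $\beta=\Delta\lambda/(2(1+\lambda))$. Equation (5) of that paper leads to our (3), but its factor $1/n$ is dropped in the subsequent bound. The factor is necessary: one step determines at most two nodes, so $\tau\ge n/2$.

We define a step for *every* set $A\subseteq V$, independent or not.

> *The Dyer–Greenhill step on arbitrary sets*
> 1. **Choose** $v$ uniformly from $V$.
> 2. **Choose** $R=0,1,2$, independently of $v$, with probabilities $1-\alpha,\ 3\alpha/4,\ \alpha/4$.
> 3. **If** $|A\cap N_v|<R$, then $A$ *accepts*: $\phi(A)=(A\setminus N_v)\cup\{v\}$.
> 4. **Otherwise** $\phi(A)=A\setminus\{v\}$.

On independent sets this is the chain just described, because a node with an occupied neighbor is already absent. On other sets, deleting $v$ after a failed insertion is what makes the coordinate of $v$ monotone. The bounding chain is (1).

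PROOF OF THEOREM 1. We check the hypotheses of Lemma 1. Acceptance is a decreasing property of $A$. The node $v$ lies in $\phi(A)$ exactly when $A$ accepts. A neighbor of $v$ lies in $\phi(A)$ exactly when it lies in $A$ and $A$ does not accept, which is an increasing property. All other coordinates are copied. So $\phi$ has monotone coordinates.

Now compare $A$ with $A\cup\{w\}$, where $w\notin A$. If $v=w$, their disagreement disappears. If $v$ is neither $w$ nor a neighbor of $w$, then $w$ remains the only disagreement.

Let $v$ be a neighbor of $w$, and put $j=|A\cap N_v|$. If $R>j+1$, both sets accept and the disagreement disappears. If $R=j+1$, only $A$ accepts, which creates $j+1$ more disagreements, at $v$ and on $A\cap N_v$. If $R\le j$, neither accepts and the count is unchanged. The mean change is therefore

$$(j+1)P(R=j+1)-P(R>j+1), \tag{4}$$

which equals $\alpha/2$ for $j=0,1$ and vanishes for $j\ge2$. Averaging over $v$ gives

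$$E\,|\phi(A)\oplus\phi(A\cup\{w\})|\le1-\frac1n+\frac\Delta n\cdot\frac\alpha2=\beta. \qquad\square$$

The last calculation is essentially that of Dyer and Greenhill, carried out on arbitrary sets. The proof in [9] instead builds and justifies a seven-case update. It then sorts nodes by their numbers of known and unknown neighbors, and bounds a weighted sum of the class sizes by counting edges. Huber's later treatment for point processes [10] has a shorter update, but it still justifies the update by cases and counts three types of neighborhood. Lemma 1 makes these steps unnecessary.

*Agreement with the original pseudocode.* The proof above is complete for the chain (1). To see that this is exactly the chain printed in [9], put $B=L$, $D=H\setminus L$, $b=|B\cap N_v|$ and $d=|D\cap N_v|$. The values $R=2,1,0$ correspond to the uniform variable of [9] lying in $(0,\alpha/4)$, $(\alpha/4,\alpha)$ and $(\alpha,1)$. Expanding (1) gives the following table.

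| Condition | New $B$ | New $D$ | Cases in [9] |
|---|---|---|---|
| $b+d<R$ | $(B\setminus N_v)\cup\{v\}$ | $D\setminus(N_v\cup\{v\})$ | IIa, IIc, IIIa |
| $b<R\le b+d$ | $B\setminus(N_v\cup\{v\})$ | $D\cup\{v\}\cup(B\cap N_v)$ | IIb, IId, IIIb |
| $R\le b$ | $B\setminus\{v\}$ | $D\setminus\{v\}$ | I, when $R=0$ |

When $1\le R\le b$, the pseudocode does nothing. Neither does the last row, since no edge joins $L$ to $H$, and hence $v\notin H$. This property holds initially, and it persists because only $v$ can enter either set. Whenever $v$ is in the new $L$, its neighbors have been removed from $H$, and whenever $v$ is in the new $H$, they have been removed from $L$.

## 4. Proper colorings and the antiferromagnetic Potts model

Fix $k\ge2$ and $0\le s<1$. Give each assignment of $k$ colors to $V$ the weight $s^m$, where $m$ is its number of monochromatic edges and $0^0=1$. Taking $s=e^{-2/T}$ gives the antiferromagnetic Potts model at temperature $T$, normalized as in [9]. Taking $s=0$ gives uniform proper colorings; in that case we assume $k>2\Delta$, so that the loops below terminate.

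The Gibbs sampler picks a uniform node $v$ and draws independent uniform proposals $(c,U)\in\{1,\ldots,k\}\times(0,1]$. It uses the first one with $U\le s^{a_c}$, where $a_c$ counts the neighbors of $v$ colored $c$. Huber's bounding chain keeps a nonempty list $y(w)$ of possible colors at each node. Let $b_c$ count the neighbors of $v$ whose list is $\{c\}$, and let $d_c$ count those whose list contains $c$.

> *Huber's bounding update at $v$*
> 1. **Empty** the list $y(v)$.
> 2. **Draw** a proposal $(c,U)$, and add $c$ to $y(v)$ if $U\le s^{b_c}$.
> 3. **Stop** if $U\le s^{d_c}$ or $|y(v)|>\Delta$. Otherwise return to line 2.

The new list contains the color chosen by the Gibbs sampler. Indeed $b_c\le a_c\le d_c$, and among any $\Delta+1$ colors there is one with $a_c=0$.

Put $q=\min\{k,\Delta+1\}$ and $\varepsilon=1-s$. Let $\tau$ now be the first time that all lists are singletons.

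**THEOREM 2.** *Suppose that $k>\varepsilon(\Delta q+\Delta-1)$ and that every initial list has at most $q$ colors. Set*

$$\rho=\frac{\varepsilon\Delta q}{k-\varepsilon(\Delta-1)}<1,\qquad \beta=1-\frac{1-\rho}{n}.$$

*Then $P(\tau>t)\le n\beta^t$.*

PROOF. Lists never exceed size $q$. Call a node unknown if its list is not a singleton, and let $W_t$ count the unknown nodes. Suppose that the updated node $v$ has $u_v$ unknown neighbors.

If the first proposal with $U\le s^{b_c}$ also has $U\le s^{d_c}$, then $v$ becomes known. So the probability that $v$ ends up unknown is at most

$$\frac{\sum_c(s^{b_c}-s^{d_c})}{\sum_c s^{b_c}}\le\frac{\varepsilon q\,u_v}{k-\varepsilon(\Delta-1)}=\frac{\rho\,u_v}{\Delta}.$$

The inequality is trivial when $u_v=0$. Otherwise it follows from $\sum_c(d_c-b_c)\le qu_v$, from $\sum_cb_c\le\Delta-1$, and from $s^i-s^j\le\varepsilon(j-i)$ for integers $0\le i\le j$.

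Since $\sum_vu_v\le\Delta W_t$, the conditional mean of $W_{t+1}$ is at most $(1-1/n)W_t+\rho W_t/n=\beta W_t$. Hence $P(\tau>t)\le E[W_t]\le n\beta^t$. □

At $s=0$ the hypothesis is $k\ge\Delta(\Delta+2)$, and $\beta$ is the constant in Theorem 2 of [9]. The three ranges in Theorem 3 of that paper are covered as follows.

- If $k\ge\Delta(\Delta+2)$, the hypothesis holds at every temperature.
- If $k\le\Delta$ and $e^{2/T}<\Delta k/(\Delta k-1)$, then $\varepsilon<1/(\Delta k)$, so $\varepsilon(\Delta q+\Delta-1)<2\le k$.
- For intermediate $k$, the printed condition forces $e^{2/T}<1$ and is never met. Equation (10) of [9] calls for $\varepsilon\Delta(\Delta+1)<k-\Delta-1$, which implies our hypothesis.

The restriction on the initial lists is used implicitly in [9]. It is met after one update of each node in a fixed order, which costs $n$ steps and preserves the target distribution. It cannot be dropped: on a single edge with $s=0$, $k\ge5$ and full initial lists, we have $\tau\ge3$ although $2\beta^2<1$.

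More elaborate bounding chains sample proper colorings when $k>3\Delta$ [1] and when $k>(2.5+o(1))\Delta$ [4].

## 5. Extensions and open problems

Huber remarks, without giving the proof, that the hard core bounding chain takes $O(n^2)$ steps at the endpoint of its range. This also follows from Lemma 1.

**COROLLARY 1.** *For the bounding chain of Section 3, with $\Delta\ge3$ and $\lambda=2/(\Delta-2)$, we have $E[\tau]\le(1+\lambda)n^2$.*

PROOF. Now (2) holds with $\beta=1$, so $W_t$ is a supermartingale. Given $W_t=d\ge1$, it decreases with probability at least $d/((1+\lambda)n)$, by choosing $v\in H_t\setminus L_t$ and $R=0$.

Put $g(i)=\sum_{j=i}^n1/j$ and $f(d)=\sum_{i=1}^dg(i)$, so that $f\ge0$ and $f(n)=n$. Since $g$ is decreasing and $g(d)-g(d+1)=1/d$,

$$f(d')-f(d)\le g(d+1)(d'-d)-\frac1d\,\mathbf 1_{\{d'<d\}}\qquad(0\le d'\le n).$$

Thus each step before $\tau$ lowers $f(W_t)$ by at least $1/((1+\lambda)n)$ in conditional mean. Summing over $t$ gives the bound. □

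For a general swap probability $p$, the values of (4) at $j=0$ and $j=1$ are $\alpha(1-2p)$ and $2\alpha p$, so $p=1/4$ minimizes their maximum. The experiments reported in [10] favor $p=1$, and our argument does not explain this. It would also be useful to know which other chains extend to maps with monotone coordinates without losing their path coupling estimate. By Lemma 1, each such extension gives a bounding chain with the same contraction rate.

## References

[1] Bhandari, S. and Chakraborty, S. (2020). Improved bounds for perfect sampling of $k$-colorings in graphs. In *Proc. 52nd ACM Symposium on Theory of Computing* 631–642.

[2] Bubley, R. and Dyer, M. (1997). Path coupling: A technique for proving rapid mixing in Markov chains. In *Proc. 38th Symposium on Foundations of Computer Science* 223–231.

[3] Bušić, A., Gaujal, B. and Pin, F. (2010). Perfect sampling of Markov chains with piecewise homogeneous events. arXiv:1012.2910.

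[4] Ding, T., Liu, H., Yin, Y. and Zhou, C. (2025). Tight bounds for sampling $q$-colorings via coupling from the past. arXiv:2511.04982.

[5] Dyer, M. and Greenhill, C. (2000). On Markov chains for independent sets. *J. Algorithms* **35** 17–49.

[6] Häggström, O. and Nelander, K. (1998). Exact sampling from anti-monotone systems. *Statist. Neerlandica* **52** 360–380.

[7] Häggström, O. and Nelander, K. (1999). On exact simulation of Markov random fields using coupling from the past. *Scand. J. Statist.* **26** 395–411.

[8] Huber, M. (1998). Exact sampling and approximate counting techniques. In *Proc. 30th ACM Symposium on Theory of Computing* 31–40.

[9] Huber, M. (2004). Perfect sampling using bounding chains. *Ann. Appl. Probab.* **14** 734–753.

[10] Huber, M. (2012). Spatial birth–death swap chains. *Bernoulli* **18** 1031–1041.

[11] Kendall, W. S. (1998). Perfect simulation for the area-interaction point process. In *Probability Towards 2000* (L. Accardi and C. C. Heyde, eds.) 218–234. Springer, New York.

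[12] Péron, L. and Budzynski, L. (2026). Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300.

[13] Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* **9** 223–252.
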